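# Spatial function-on-function quantile regression without instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial function-on-function quantile regression faces two obstacles: the spatial lag is endogenous, and recovering a coefficient surface is an ill-posed problem. We show that both can be removed when the latent rank curves are locally Gaussian with finite smoothness, as under a Matérn copula. First, the structural quantile surfaces are identified without any exogeneity condition. Among analytic models with a common latent scale, the only exceptions are the normal, lognormal and Johnson $S_U$ families. Second, from one network of densely observed curves, we construct an estimator that is asymptotically equivalent to an oracle which observes the latent ranks and knows the structural function. Third, this estimator converges to the true infinite-dimensional surfaces at rate $\sqrt n$ in the supremum norm, with an explicit Gaussian limit. We verify the conditions in a simultaneous system with quantile-varying spillovers, endogenous predictors and spatially correlated confounders.

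## 1 Introduction

A pollution monitoring network records one curve at each station, and severe episodes at a station depend on what happens at its neighbors. Fidan, Beyaztas and Bandyopadhyay (2026) introduced spatial function-on-function quantile regression for such data. The $\tau$-quantile of the response depends on the neighboring responses through a surface $\rho_\tau(t,u)$, and on a local predictor through a surface $\beta_\tau(t,s)$. They adapt the two-stage method of Kim and Muller (2004) and obtain a $\sqrt n$ Gaussian limit. That limit holds for fixed spline dimensions, is centered at pseudo-true surfaces, and assumes independent reduced-form errors. A limit theorem for the true surfaces is left open.

There are two reasons to doubt that such a theorem exists. The first is identification, which has relied on instruments (Chernozhukov and Hansen, 2005; Hoshino, 2024). Spatial lags of the predictor fail as instruments when neighbors share unobserved influences, the correlated effects of Manski (1993). In the air-quality application, the predictor PM$_{10}$ even contains the response PM$_{2.5}$ as a component.

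The second is ill-posedness. With scalar responses, minimax rates for a functional slope are slower than $\sqrt n$ even under exogeneity (Hall and Horowitz, 2007; Kato, 2012). The usual regularized estimators have no nondegenerate limit in norm (Cardot, Mas and Sarda, 2007). Known $\sqrt n$ results impose a finite-dimensional structure (Li et al., 2016).

Pointwise quantile methods, however, ignore how a curve fluctuates. The local variation of the response at $t$ reveals the derivative of the structural quantile function at the current latent rank. This is a pathwise identity, so endogeneity does not affect it. At a fixed rank, the response and its local variation are both linear in the regressors. The observations therefore lie on a ruled hypersurface whose rulings are the structural quantile planes. Classically, only planes and quadrics are doubly ruled, and we prove a rigidity statement of the same kind.

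This leads to three results.

1. The quantile surfaces are identified under arbitrary endogeneity, apart from explicit exceptional families (Theorem 2.1).
2. A minimum-distance estimator reproduces an oracle up to a negligible error (Theorem 3.1).
3. The estimated surfaces have a $\sqrt n$ Gaussian limit in the supremum norm, centered at the truth (Corollary 3.1).

Several ingredients are known. Gaussian copulas have been used to couple quantile regressions (Reich, 2012). Quadratic variations of Gaussian and transformed Gaussian paths were studied by Istas and Lang (1997) and Chan and Wood (2004). Local variation helps recover unknown transformations in Singer and Coifman (2008), Anderes and Chatterjee (2009) and Bu, Hadri and Kristensen (2021). Paciorek (2010) explains the role of scale in spatial confounding. Earlier instrument-free methods restrict covariances involving the errors (Rigobon, 2003; Lewbel, 2012) or the copula between regressor and error (Park and Gupta, 2012). Our identification theorem imposes only a support condition on the joint law of regressors and errors. Its substantive restriction concerns dependence within a curve.

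Section 2 gives the model and the identification theorem. Section 3 treats estimation, Section 4 verifies the design conditions, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Model and notation

At sites $i=1,\dots,n$ we observe continuous curves $Y_i$ and $X_i$ on $[0,1]$. The spatial lag is $\widetilde Y_i=\sum_jW_{ij}Y_j$, with $W_{ii}=0$. Put $\mathbb H=\mathbb R\times L^2[0,1]\times L^2[0,1]$ and $D_i=(1,\widetilde Y_i,X_i)\in\mathbb H$. For $a\in\mathbb H$, let $a^\circ$ denote its two functional components. We write $\wedge$ for the exterior product, so $\|a\wedge b\|$ is the area spanned by $a$ and $b$.

We use the random-coefficient form of a quantile model, as in Koenker and Xiao (2006). With a latent rank curve $Z_i$,

$$
Y_i(t)=\alpha(Z_i(t),t)+\int_0^1\widetilde Y_i(u)\rho(Z_i(t),t,u)\,du+\int_0^1X_i(s)\beta(Z_i(t),t,s)\,ds. \tag{1}
$$

Equivalently, $Y_i(t)=\langle f_t(Z_i(t)),D_i\rangle$, where $f_t(z)=(\alpha(z,t),\rho(z,t,\cdot),\beta(z,t,\cdot))$. Primes denote derivatives in $z$. Quantiles do not cross: almost surely, $\langle f_t'(z),D_i\rangle>0$ for all $z\in\mathbb R$ and all $t$.

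Variables without a subscript refer to a site drawn uniformly at random. Let $z_\tau(t)$ be the $\tau$-quantile of $Z(t)$. The parameter of interest is

$$
\theta_\tau(t)=\bigl(\alpha_\tau(t),\rho_\tau(t,\cdot),\beta_\tau(t,\cdot)\bigr)=f_t(z_\tau(t)).
$$

The event $Y(t)\le\langle\theta_\tau(t),D\rangle$ is the event $Z(t)\le z_\tau(t)$. If $Z(t)$ is continuously distributed and independent of some instruments, $\theta_\tau$ therefore satisfies the structural restriction of Fidan et al. (2026). We assume no such independence.

Fix a roughness index $\nu>0$, treated as known, and put $k=\lceil\nu\rceil+1$.

**Assumption 1.** The map $(z,t)\mapsto f_t(z)$ is $C^{k+1}$, and

$$Z_i(t)=m_i(t)+\sigma_i(t)G_i(t).$$

Here $m_i$ and $\sigma_i>0$ are random $C^k$ curves. Each $G_i$ is a centered stationary Gaussian process with a common positive, continuous spectral density satisfying $S(\omega)=c_\nu|\omega|^{-2\nu-1}\{1+O(|\omega|^{-1})\}$ as $|\omega|\to\infty$. The scale is normalized by $c_\nu\int|2\sin(x/2)|^{2k}|x|^{-2\nu-1}dx=1$.

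The curves $m_i$ and $\sigma_i$ may depend in any way on the regressors, the network, other sites and $G_i$ itself. A model (1) satisfying Assumption 1 is called a *structure*. It is *homogeneous* if $\sigma_i\equiv1$; a common deterministic scale can be absorbed into $f$. Gaussian Matérn copulas give homogeneous structures, and random scales include Student copulas.

**Assumption 2.** For each $t$, the vector $(Y(t),\widetilde Y,X)$ lies almost surely in the interior of its support in $\mathbb R\times C[0,1]\times C[0,1]$.

We call $\theta_\tau(t)$ *identified* in a class if all structures in the class that generate the same law of $(Y,D)$ give it the same value. We call $f_t$ *exceptional* if, on some interval and for some constant $\lambda$, either $f_t''=\lambda f_t'$, or $f_t'''=\lambda f_t'$ with $f_t'\wedge f_t''\ne0$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold.*

*(i) If the structure is homogeneous and $f_t$ is not exceptional, then $\theta_\tau(t)$ is identified among homogeneous structures for every $\tau\in(0,1)$.*

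*(ii) A real-analytic $f_t$ is exceptional exactly when, for vectors $\ell_j\in\mathbb H$, it has one of the forms*

$$
\text{(N)}\ \ \ell_0+z\ell_1,\qquad
\text{(L)}\ \ \ell_0+\lambda^{-1}e^{\lambda z}\ell_1,\qquad
\text{(J)}\ \ \ell_0+e^{\lambda z}\ell_1-e^{-\lambda z}\ell_2,
$$

*with $\lambda\neq0$ in (L), and $\lambda>0$ and $\ell_1\wedge\ell_2\ne0$ in (J). Suppose that one of these forms holds for all $t$, with $C^{k+1}$ coefficients, and that $X$ is bounded below by a constant. Then, for each $(\tau,t)$, another structure with the same $\sigma_i$ generates the same data and a different $\theta_\tau(t)$.*

*(iii) If $f_t'\wedge f_t''\wedge f_t'''\ne0$ on a dense set, then $\theta_\tau(t)$ is identified among all structures for every $\tau\in(0,1)$.*

**Remark 2.1.** For normal $Z(t)$, the three forms give the normal, shifted lognormal and $S_U$ laws of Johnson (1949). Thus the Gaussian location model is one of the few in which instruments, or other additional restrictions, are needed. The condition in (iii) says that the curve $z\mapsto f_t(z)$ is nowhere planar. It does not depend on how that curve is parametrized.

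## 3 Parameter estimation

The estimator has three steps. We measure the local variation of each response, fit one family of planes to the responses and their variations, and select a plane using an order statistic of the fitted ranks.

### 3.1 Local variation and minimum-distance fitting

Responses are observed at $t_r=r/R$, $r=0,\dots,R$, and predictors are observed in full. Let $\widehat Y_i$ be the linear interpolant of $Y_i$, and form $\widehat D_i$ from these interpolants. Set

$$\bar\nu=\min(\nu,1),\qquad \kappa=\frac{\bar\nu}{2\bar\nu+1},\qquad N_R=\lceil R^{2\kappa}\rceil .$$

With $\Delta^k$ the $k$th forward difference on the grid, define the seminorm

$$
[x]_{R,t}=R^\nu\Bigl\{N_R^{-1}\sum_r\bigl(\Delta^kx(t_r)\bigr)^2\Bigr\}^{1/2}.
$$

The sum runs over the $N_R$ indices $r\in\{0,\dots,R-k\}$ nearest to $Rt$.

Fix a constant $M$ and an integer $q\ge k$. Let $\mathcal D$ be a known set containing every $D_i$, whose elements have first coordinate one and norm at most $M$. Put $\mu(z)=M^{-1}e^{-Mz^2}$. Let $\mathcal F$ be the class of curves $g:\mathbb R\to\mathbb H$ whose three components have all partial derivatives of order at most $q+3$ bounded by $M$, and which satisfy

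$$
\|g'(z)\|\le\frac M{1+|z|},\qquad
\inf_{d\in\mathcal D}\langle g'(z),d\rangle\ge\mu(z),\qquad
\|(g'\wedge g''\wedge g''')(z)\|\ge\mu(z). \tag{2}
$$

For each $t$, choose $\widehat f_t$ and $\widehat Z_1(t),\dots,\widehat Z_n(t)$ to come within $1/R$ of the infimum of

$$
\max_{i\le n}\Bigl\{\bigl|\widehat Y_i(t)-\langle g(w_i),\widehat D_i\rangle\bigr|\vee\bigl|[Y_i]_{R,t}-\langle g'(w_i),\widehat D_i\rangle\bigr|\Bigr\} \tag{3}
$$

over $g\in\mathcal F$ and $(w_1,\dots,w_n)\in\mathbb R^n$. With parentheses denoting order statistics, the estimator is

$$\widehat\theta_\tau(t)=\widehat f_t\bigl(\widehat Z_{(\lceil n\tau\rceil)}(t)\bigr).$$

### 3.2 Large-sample theory

**Assumption 3.** The following conditions hold with constants that do not depend on $n$.

(i) The sites lie in a fixed Euclidean space at mutual distances of at least one. The matrix $W$ is nonrandom and nonnegative, with unit row sums, and $W_{ij}=0$ for sites more than $M$ apart. Also, $\sup_{z,t}\int|\rho(z,t,u)|\,du<1$.

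(ii) The structure is homogeneous and $\|m_i\|_{C^k}\le M$. The $Z_i$ have a common law, and $Z_i(t)$ has a bounded, positive, jointly continuous density $p(z,t)$. Collections of pairs $(Z_i,X_i)$ indexed by sets more than $M$ apart are independent.

(iii) Every $f_t$ belongs to $\mathcal F$, and the derivative bounds defining $\mathcal F$ also hold for derivatives involving $t$.

(iv) Let $\mathcal P_K$ be the polynomials of degree at most $K$. There is $A\ge0$ such that, for all $i,t$ and $K\ge M$, some event $\Omega$ of probability at least $1-K^{-2}$ satisfies

$$\Pr\{\Omega,\ (Z_i(t),P_ED_i^\circ)\in B\}\le K^A\,\mathrm{Leb}(B).$$

This holds for every four-dimensional subspace $E\subset\mathcal P_K\times\mathcal P_K$, with orthogonal projection $P_E$, and every Borel set $B\subset\mathbb R\times E$.

Condition (i) makes (1) a contraction in the supremum norm, so the system has a unique solution. Condition (iv) says that the variability of the regressors decays at most polynomially with frequency. It does not require exogeneity.

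Fix $\mathcal T=[\tau_0,1-\tau_0]$ with $0<\tau_0<1/2$. Probabilities are outer probabilities where necessary.

**Theorem 3.1.** *Let Assumptions 1 and 3 hold with $q\ge7(A+2)$, and let $R\ge n^\varrho$ for some $\varrho>0$. Fix $0<\kappa'<\kappa$ and put $K=\lfloor\min(n^{1/4},R^{\kappa'/q})\rfloor$. Then, for a constant $C$ and with probability tending to one,*

$$
\sup_{\tau\in\mathcal T,\ t\in[0,1]}\bigl\|\widehat\theta_\tau(t)-f_t\bigl(Z_{(\lceil n\tau\rceil)}(t)\bigr)\bigr\|_\infty\le CK^{-(q-2A-5)}.
$$

The comparison is with an oracle that knows $f$, observes every latent rank, and only has to estimate a scalar quantile.

**Corollary 3.1.** *Suppose also that $\varrho\kappa\{1-(2A+5)/q\}>1/2$. Then*

$$\sup_{\tau\in\mathcal T,\ t\in[0,1]}\|\widehat\theta_\tau(t)-\theta_\tau(t)\|_\infty=O_p(n^{-1/2}).$$

*If the covariance function of $n^{-1/2}\sum_i\mathbf 1\{Z_i(t)\le z_\tau(t)\}$ converges pointwise, then*

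$$
\sqrt n\begin{pmatrix}\widehat\rho_\tau(t,u)-\rho_\tau(t,u)\\ \widehat\beta_\tau(t,s)-\beta_\tau(t,s)\end{pmatrix}
\rightsquigarrow
\begin{pmatrix}\partial_\tau\rho_\tau(t,u)\\ \partial_\tau\beta_\tau(t,s)\end{pmatrix}\mathbb B(\tau,t)
\quad\text{in }\ell^\infty(\mathcal T\times[0,1]^3)^2,
$$

*where $\mathbb B$ is the centered Gaussian process with the limiting covariance.*

**Remark 3.1.** The grid condition always holds when $\varrho\ge1/\kappa$. For surfaces with bounded derivatives of all orders, $q$ can be taken large, and $\varrho>1+1/(2\bar\nu)$ suffices. If the $Z_i$ are independent, the limiting variance for the spillover surface is $\tau(1-\tau)\{\partial_\tau\rho_\tau(t,u)\}^2$. No inverse covariance operator appears. This does not conflict with the lower bounds cited in Section 1, because a scalar response has no local variation.

## 4 A confounded spatial autoregression

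Assumptions 2 and 3(iv) concern the equilibrium responses. They follow from conditions on the inputs of the system.

**Proposition 4.1.** *Let Assumptions 1 and 3(i)–(iii) hold. Suppose that $X_i=\Phi(m_i^X+G_i^X)$, where $\Phi$ is the normal distribution function and $\|m_i^X\|_{C^1}\le M$. Suppose that all $G_i$ and $G_i^X$ are independent copies of the process in Assumption 1, independent of $(m_j,m_j^X)_{j\le n}$. Then Assumption 2 holds, and so does Assumption 3(iv) after enlarging $M$.*

Within the dependence range, the confounders $m_i$ and $m_j^X$ may be arbitrarily related. The instruments $X$, $WX$ and $W^2X$ can therefore all be invalid.

For a concrete example, take

$$\alpha=\Phi(z),\qquad \rho=\tfrac14\Phi(z)e^{\Phi(z)tu},\qquad \beta=\Phi(z)^2+s\Phi(z)^3.$$

The responses are bounded and nonnegative, so $\mathcal D$ may be restricted to nonnegative curves, and $\langle f_t'(z),d\rangle\ge\Phi'(z)$ there. The derivatives of $\Phi,\Phi^2,\Phi^3$ have Wronskian $12(\Phi')^6$. Hence (2) holds for large $M$.

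The rate $n^{-1/2}$ for $\theta_\tau$ cannot be improved uniformly in this setting. Adding $n^{-1/2}$ to every $m_i$ moves $\theta_\tau(t)$ by that order. It amounts to a Cameron–Martin shift of the $G_i$ with bounded total Kullback–Leibler divergence, so the two models cannot be consistently distinguished.

## 5 Conclusion

When responses are curves, their local variation can replace instruments. It also reduces the estimation of quantile surfaces, to first order, to the estimation of a scalar quantile at each $t$.

These conclusions use the model at all quantile levels, the local Gaussian structure, and dense observations without measurement error. Presmoothing the curves would destroy the information on which they rest. Identification allows arbitrary smooth random scales, but the limit theorem is proved only for homogeneous structures. Criterion (3) is nonconvex, and we make no claim about efficient computation, finite-sample accuracy, or the sharpness of the grid and smoothness requirements.

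# Supplementary material

The constants $c,C>0$ may change from line to line. They do not depend on $n,R,K,i,t$ or the candidate curve. We use the standard Gaussian bound

$$\Pr(\|G\|_{C^\gamma}>x)\le Ce^{-cx^2},\qquad 0<\gamma<\nu, \tag{S1}$$

which follows from Kolmogorov's criterion and Fernique's theorem.

## S1 Local variation of a response curve

**Lemma S1.** *Fix $\kappa'<\kappa$. There are events $E_R$, determined by $G$, with $\Pr(E_R^c)\le Ce^{-c\log^2R}$ and the following property. Let $x(t)=\Psi(G(t),t)$, where the partial derivatives of $\Psi$ of orders $1,\dots,k$ are bounded by $C_0$. On $E_R$, for $R$ larger than a constant depending on $C_0$,*

$$\sup_t\bigl|[x]_{R,t}-|\Psi_z(G(t),t)|\bigr|\le R^{-\kappa'}.$$

*This holds simultaneously for all such $\Psi$, so $\Psi$ may depend on $G$.*

*Proof.* The stationary sequence $\xi_r=R^\nu\Delta^kG(t_r)$ has spectral density

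$$|2\sin(x/2)|^{2k}\sum_{j\in\mathbb Z}R^{2\nu+1}S(R(x+2\pi j)),\qquad |x|\le\pi.$$

It is uniformly bounded, since $S(\omega)\le C|\omega|^{-2\nu-1}$ and $k\ge\nu+1$. Moreover,

$$\bigl|R^{2\nu+1}S(Rx)-c_\nu|x|^{-2\nu-1}\bigr|\le CR^{-1}|x|^{-2\nu-2},$$

so $\mathrm E\xi_r^2=1+O(1/R)$. The spectral bound makes $[G]_{R,t}$ a $CN_R^{-1/2}$-Lipschitz function of a standard normal vector. Gaussian concentration and a union bound over the windows give

$$\sup_t|[G]_{R,t}-1|\le R^{-\kappa}\log R$$

with the required probability. Let $E_R$ also require $\|G\|_{C^\gamma}\le\log R$, for a noninteger $\gamma<\nu$ close to $\nu$.

Let $P$ be the Taylor polynomial of $G$ at $t_r$ of degree $\lfloor\gamma\rfloor$. On $[t_r,t_{r+k}]$,

$$x(t)=\Psi(P(t),t)+\Psi_z(G(t_r),t_r)(G-P)(t)+O\{(R^{-1-\gamma}+R^{-2\gamma})\log^2R\}.$$

The first term has $k$th difference $O(R^{-k}\log^kR)$, and $\Delta^kP=0$. Therefore

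$$R^\nu\Delta^kx(t_r)=\Psi_z(G(t_r),t_r)\xi_r+O(R^{-\kappa}).$$

Within the window around $t$, the coefficient of $\xi_r$ differs from $\Psi_z(G(t),t)$ by $O\{(N_R/R)^{\min(\gamma,1)}\log R\}$. Since $(N_R/R)^{\bar\nu}\asymp R^{-\kappa}$, this is $o(R^{-\kappa'})$ for $\gamma$ close enough to $\nu$. The triangle inequality completes the proof. ∎

Apply the Borel–Cantelli lemma and cut off $\Psi$ outside the range of $G$. Almost surely, for every $C^k$ function $\Psi$, the limit $[x]_t=\lim_R[x]_{R,t}$ equals $|\Psi_z(G(t),t)|$. In particular,

$$v(t):=[Y]_t=\sigma(t)\langle f_t'(Z(t)),D\rangle. \tag{S2}$$

The curve $v$ has the same form, so polarization gives

$$\frac{[v+Y]_t^2-[v-Y]_t^2}{4v(t)^3}=\frac{\langle f_t''(Z(t)),D\rangle}{\langle f_t'(Z(t)),D\rangle^2}. \tag{S3}$$

The left sides of (S2) and (S3) are functions of the observed curve alone.

## S2 Proof of Theorem 2.1

Fix $t$, write $f=f_t$, and let $g$ be the corresponding curve of an observationally equivalent structure. Here and in Section S3, put

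$$a(z,w)=f(z)-g(w),\qquad b(z,w)=f'(z)-g'(w).$$

**Step 1: reduction to polynomial identities.** A nonzero affine function that is nonnegative on an open set is positive there. Hence $\langle f'(z),d\rangle$ and $\langle g'(w),d\rangle$ are positive for all $z,w$ whenever $d=(1,d^\circ)$ and $d^\circ$ is interior to the support of $D^\circ$.

Let $\mathcal O$ consist of the interior points of the support of $(Y(t),D^\circ)$ at which

$$y=\langle f(z),d\rangle=\langle g(w),d\rangle$$

can be solved for $z$ and $w$. This set is open and has probability one. The solutions are unique and continuous on it. Every nonempty open subset of $\mathcal O$ has positive probability, so almost-sure identities between continuous functions hold throughout $\mathcal O$.

Thus (S2) gives, for two homogeneous structures,

$$\langle b(z,w),d\rangle=0. \tag{S4}$$

For arbitrary structures, (S3) gives

$$\langle f''(z),d\rangle\langle g'(w),d\rangle^2=\langle g''(w),d\rangle\langle f'(z),d\rangle^2. \tag{S5}$$

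Suppose first that $a=0$ throughout $\mathcal O$. The two ranks at $t$ then satisfy $f(Z)=g(Z^*)$ almost surely. Fix an interior design point $d_0$. The functions $F=\langle f,d_0\rangle$ and $F^*=\langle g,d_0\rangle$ are continuous and strictly increasing, so $F(z_\tau)=F^*(z^*_\tau)$. Since $z_\tau$ is in the support of $Z$, there are pairs with $f(z_j)=g(w_j)$ and $z_j\to z_\tau$. Then $w_j\to z_\tau^*$, and $f(z_\tau)=g(z^*_\tau)$. This is the required identification.

It remains to rule out $a\ne0$ at a point of $\mathcal O$. At such a point $\langle a,d\rangle=0$, so $a^\circ\ne0$. Move $d^\circ$ in a continuous direction not orthogonal to $a^\circ$. For every $(z,w)$ in a small open rectangle, this produces a point of $\mathcal O$ with ranks $(z,w)$.

For each such pair, the design points with these ranks form a nonempty relatively open subset of the hyperplane $\langle a(z,w),d\rangle=0$. The identities (S4) and (S5) are homogeneous polynomials in $d$. By scaling and density, whichever one applies holds on all of $a(z,w)^\perp\subset\mathbb H$. Also, $a$ is linearly independent of $f'$, and of $g'$, because at these design points $\langle a,d\rangle=0$ while the other two inner products are positive.

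**Step 2: part (i).** By (S4), $f'-g'=\lambda a$ on the rectangle, for a $C^2$ function $\lambda(z,w)$. Differentiate in $z$, then in $w$, and substitute $g'=f'-\lambda a$:

$$f''=\lambda_za+\lambda f',\qquad 0=(\lambda_{zw}+\lambda\lambda_z)a+(\lambda_w-\lambda_z)f'.$$

Independence of $a$ and $f'$ gives $\lambda_w=\lambda_z$, and hence $\lambda_{zz}=\lambda_{zw}=-\lambda\lambda_z$. Consequently $2\lambda_z+\lambda^2$ is constant, and

$$f'''=\lambda_{zz}a+2\lambda_zf'+\lambda f''=(2\lambda_z+\lambda^2)f'.$$

If $\lambda_z\equiv0$, then $\lambda$ is constant and $f''=\lambda f'$. Otherwise $f'\wedge f''\ne0$ on an interval. In both cases $f$ is exceptional, a contradiction.

**Step 3: part (iii).** Restrict (S5) to $d\perp a,f'$. A product of linear forms vanishes identically only if one factor does. Hence $f''$ or $g'$ lies in $\mathrm{span}(a,f')$. Fix $w$. Both conditions are closed, so one of them holds on an interval of $z$ on which $f',f'',f'''$ are independent.

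If $g'(w)=h_1a+h_2f'$ on this interval, then $h_2\ne0$. Differentiation in $z$ gives $f''\in\mathrm{span}(a,f')$. In either case, therefore, $a=h_3f'+h_4f''$ for differentiable scalar functions $h_3,h_4$. Differentiating again,

$$f'=h_3'f'+(h_3+h_4')f''+h_4f'''.$$

This forces $h_4=0$, then $h_3=0$, and also $h_3'=1$, a contradiction.

**Step 4: part (ii).** For analytic $f$, the differential equations extend to $\mathbb R$. The equation $f''=\lambda f'$ gives (N) or (L). Consider $f'''=\lambda f'$ with $f'\wedge f''\neq0$. If $\lambda<0$, then $\langle f',d\rangle$ changes sign. If $\lambda=0$, positivity forces $\langle f'',d\rangle=0$ on an open set, so $f''=0$. Hence $\lambda>0$, which gives (J). Conversely, all three forms are exceptional.

For nonidentification at a given $t$, choose $\ell$ not parallel to $\ell_1(t)$ with $\langle\ell,D\rangle>0$. One of the vectors $(1,0,\delta)$ with small $\delta\ge0$ will do. Write $L=\langle\ell,D_i\rangle$ and $L_j=\langle\ell_j,D_i\rangle$, and define:

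| Case | $g(w)$ | $Z_i^*$ |
|---|---|---|
| (N) | $\ell_0+\ell+w\ell_1$ | $Z_i-L/L_1$ |
| (L) | $\ell_0+\lambda^{-1}e^{\lambda w}\ell$ | $Z_i+\lambda^{-1}\log(L_1/L)$ |
| (J) | $\ell_0+e^{\lambda w}\ell_2-e^{-\lambda w}\ell_1$ | $Z_i+\lambda^{-1}\log(L_1/L_2)$ |

Monotonicity gives $L_1>0$ in (N) and (L). In (J), letting $z\to\pm\infty$ gives $L_1,L_2\ge0$, and the first observation of Step 1 makes both inequalities strict.

Each alternative is monotone and reproduces every $Y_i$. The difference $Z_i^*-Z_i$ is $C^k$ in $t$, so it can be absorbed into $m_i$. At the given $t$, the images of $f$ and $g$ are disjoint. Their quantile coefficients therefore differ. ∎

## S3 Proofs of Theorem 3.1 and Corollary 3.1

Fix $d_0\in\mathcal D$ and a compact interval $J$. Choose $J$ so large that its interior contains every $z_\tau(t)$ and, with probability tending to one, every $Z_{(\lceil n\tau\rceil)}(t)$, for $\tau\in\mathcal T$. This is possible by (S1) and Chebyshev's inequality, applied to the proportion of sites with large $\|Z_i\|_\infty$.

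The first lemma is a quantitative form of the rigidity in Section S2.

**Lemma S2.** *For $f,g\in\mathcal F$, $w\in\mathbb R$ and $\delta>0$,*

$$\mathrm{Leb}\{z\in J:\|a(z,w)\wedge b(z,w)\|\le\delta\}\le C\delta^{1/2}.$$

*Proof.* Put $\Lambda(z)=a\wedge b$. Then

$$\Lambda'=f'\wedge b+a\wedge f'',\qquad \Lambda''=f''\wedge b+2f'\wedge f''+a\wedge f'''.$$

Suppose that $\Lambda=\Lambda'=0$. If $a=0$, then $g'=hf'$, with $h\ge0$ because $\langle g',d_0\rangle\ge0$ and $\langle f',d_0\rangle>0$. Hence $\Lambda''=(1+h)f'\wedge f''\ne0$.

If $a\ne0$, then $b=\lambda a$ and $a\wedge(f''-\lambda f')=0$. So $a\in\mathrm{span}(f',f'')$. The first two terms of $\Lambda''$ are then multiples of $f'\wedge f''$, while the last is not. Again $\Lambda''\ne0$.

The vectors $a,g',f',f'',f''',d_0$ can be placed isometrically in $\mathbb R^6$. They are bounded and satisfy closed constraints, namely $\langle g',d_0\rangle\ge0$ and the lower bounds (2) for $f$ on $J$. Compactness gives $\|\Lambda\|+\|\Lambda'\|+\|\Lambda''\|\ge c$.

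The first three derivatives of $\Lambda$ are bounded. Thus $J$ splits into a bounded number of intervals on each of which $\langle\Lambda^{(j)},e\rangle\ge c$, for a fixed unit vector $e$ and a fixed $j\le2$. On such an interval, $\{|\langle\Lambda,e\rangle|\le\delta\}$ has measure at most $C\delta^{1/2}$. ∎

Put

$$\epsilon=K^{-q},\qquad H=K^{A+2},\qquad\text{so that }\epsilon\le H^{-7}.$$

Given $f$, say that $g$ *fits* $(z,d)$ within $\delta$ if, for some $w$,

$$|\langle a(z,w),d\rangle|\vee|\langle b(z,w),d\rangle|\le\delta.$$

For $z\in J$, $d\in\mathcal D$ and small $\delta$, this implies $\langle g'(w),d\rangle\ge c$. By (2), $w$ then lies in a fixed compact interval $J'$. Let $J''$ be the closed 1-neighborhood of $J'$, and set

$$r(z)=\min_{w\in J''}\|a(z,w)\|.$$

The next lemma says that a candidate rarely fits an observation unless it passes very close to the true coefficient at that rank.

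**Lemma S3.** *Fix $C_0$. For $f=f_t$, any $g\in\mathcal F$, any site $i$ and large $K$,*

$$\Pr\{Z_i(t)\in J,\ r(Z_i(t))>H^2\epsilon,\ g\text{ fits }(Z_i(t),D_i)\text{ within }C_0\epsilon\}\le CK^{-2}.$$

*Proof.* Write $Z=Z_i(t)$ and $D=D_i$. At a cost of $K^{-2}$, intersect every event with $\Omega$.

Project $f$ and $g$ onto $\mathbb H_K=\mathbb R\times\mathcal P_K\times\mathcal P_K$. By Jackson's inequality, this changes the curves and their first three derivatives by $O(\epsilon)$. The lower bounds in (2) persist on compact intervals, and Lemma S2 persists for $\delta\ge\epsilon$. After projection, the fit is within $C\epsilon$ and $r(Z)>H^2\epsilon/2$.

Let $I$ be an interval of length at most $\epsilon$, let $a,b\in\mathbb H_K$, and let $Q$ be a quadratic form built from four vectors of $\mathbb H_K$. Assumption 3(iv) gives

$$
\begin{aligned}
\Pr\{Z\in I,\ |\langle a,D\rangle|\le\delta\}&\le CK^A\epsilon\,\delta/\|a\|,\\
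\Pr\{Z\in I,\ |\langle a,D\rangle|\vee|\langle b,D\rangle|\le\delta\}&\le CK^A\epsilon\,\delta^2/\|a\wedge b\|,\\
\Pr\{Z\in I,\ |Q(D)|\le\delta\}&\le CK^A\epsilon\,(\delta/\|Q\|)^{1/2}.
\end{aligned}\tag{S6}
$$

To see this, choose $E$ to contain the functional parts of the vectors involved. The volume of a set $B\subset E$ is at most that of the cone $\{h(1,x):1\le h\le2,\ x\in B\}$. For the sets in question, the cone lies in a fixed ball and satisfies the same inequalities with $4\delta$. The first two bounds are now volumes of slabs. The third follows by integrating first along a leading eigenvector of $Q$.

*Fits with $\|a(Z,w)\|\ge H^{-2}$.* Partition $J\times J'$ into $O(\epsilon^{-2})$ cells with sides of order $\epsilon$. At the center of the cell containing $(Z,w)$, both inner products are $O(\epsilon)$ and $\|a\|\ge H^{-2}/2$.

By the second bound in (S6), cells with $\|a\wedge b\|>H^{-6}$ at the center contribute at most $CK^A\epsilon H^6$ in total. By Lemma S2, the other cells have total area at most $CH^{-3}$. By the first bound they contribute at most $CK^AH^{-3}H^2$. Both contributions are $O(K^A/H)=O(K^{-2})$.

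*Fits with $\|a(Z,w)\|<H^{-2}$.* Partition $J$ into $O(\epsilon^{-1})$ intervals of length at most $\epsilon$, and replace $Z$ by the midpoint $z$ of its interval. Then $r=r(z)$ lies in $[H^2\epsilon/4,\,2H^{-2}]$. Let $w_0$ attain $r(z)$, and put $a_0=a(z,w_0)$ and $b_0=b(z,w_0)$.

We have $|\langle g(w)-g(w_0),D\rangle|\le Cr$, so $|w-w_0|\le Cr$. Thus $w_0$ is interior to $J''$, and $a_0\perp g'(w_0)$. With derivatives evaluated at $w_0$, Taylor's formula gives

$$
\langle a_0,D\rangle=(w-w_0)\langle g',D\rangle+O(r^2+\epsilon),\qquad
\langle b_0,D\rangle=(w-w_0)\langle g'',D\rangle+O(r^2+\epsilon).
$$

Eliminating $w$ yields

$$Q(D):=\langle a_0,D\rangle\langle g'',D\rangle-\langle b_0,D\rangle\langle g',D\rangle=O(r^2+\epsilon).$$

The form $Q$ depends only on the interval. On $(g')^\perp$ it is a product of two linear forms, with norms $r$ and $\|g'\wedge g''\|/\|g'\|\ge c$. Hence $\|Q\|\ge cr$. Summing the third bound in (S6), and using $r+\epsilon/r\le CH^{-2}$, again gives $O(K^A/H)$. ∎

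**Proof of Theorem 3.1.**

*Step 1: the estimated curve fits every site.* Apply Lemma S1 with $\Psi(x,t)=\langle f_t(m_i(t)+x),D_i\rangle$. Since $R\ge n^\varrho$, its events hold at all sites with probability tending to one. On these events, the interpolation and variation errors are $O(R^{-\kappa'})=O(\epsilon)$. The truth therefore makes (3) of order $\epsilon$. Thus $\widehat f_t$ fits every $(Z_i(t),D_i)$ within $C\epsilon$, with $w=\widehat Z_i(t)$.

*Step 2: a fixed incorrect curve is rejected.* Divide $J$ into $K$ equal intervals. Fix $t$, $g\in\mathcal F$ and one of these intervals $I$, and suppose that $r>H^2\epsilon$ throughout $I$. By Lemma S3, each site has probability at least $c/K-CK^{-2}$ of having its rank in $I$ and not being fitted within $C_0\epsilon$.

Iterate the contraction (1) from zero $C\log n$ times. This gives $\bar D_i$ with $\|\bar D_i-D_i\|\le\epsilon$, depending only on inputs within distance $C\log n$ of site $i$. Greedy selection gives at least $n/(\log n)^C$ sites far enough apart that their pairs $(Z_i,\bar D_i)$ are independent. Exchanging $D_i$ and $\bar D_i$ changes a fitting tolerance by at most $C\epsilon$. For large $C_0$, the probability that $g$ fits all sites with rank in $I$ within $C_0\epsilon/4$ is therefore at most

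$$\exp\{-cn/(K\log^Cn)\}. \tag{S7}$$

*Step 3: uniformity.* Bounded classes of bivariate functions of smoothness $q$ have uniform metric entropy $O(\epsilon^{-2/q})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence a subset of $\mathcal F$ of size $e^{CK^2}$ approximates every pair $(g,g')$ within $\epsilon$ on $J''$.

By (S1), all $Z_i$ have Hölder norm at most $C\log n$ with probability tending to one. So $n^C$ values of $t$ suffice to approximate every $Z_i(t)$, $f_t$ and $f_t'$ within $\epsilon$.

Since $K\le n^{1/4}$, the union of the events in (S7) over both nets and all $I$ has probability tending to zero. Combine this with Step 1, taking $C_0$ large. With probability tending to one, for every $t$ and with $g=\widehat f_t$,

$$\text{each of the }K\text{ intervals contains a point where }r(z)\le2H^2\epsilon. \tag{S8}$$

*Step 4: interpolation.* The function $r$ is Lipschitz, so (S8) gives $r\le C/K$ on $J$. By monotonicity, the equation

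$$\langle\widehat f_t(w(z)),d_0\rangle=\langle f_t(z),d_0\rangle$$

has a unique solution $w(z)$, within $Cr(z)$ of a minimizer defining $r(z)$. This solution has $q$ bounded derivatives. So does $e(z)=f_t(z)-\widehat f_t(w(z))$, and $\|e(z)\|\le Cr(z)$.

For $z\in J$, choose $q$ points from (S8) in alternate intervals near $z$. They are $c/K$-separated and within $C/K$ of $z$. Lagrange interpolation at these points has bounded weights and remainder $O(K^{-q})$. Therefore

$$\sup_{z\in J}\|e(z)\|\le CH^2\epsilon. \tag{S9}$$

*Step 5: order statistics.* Let $z=Z_{(\lceil n\tau\rceil)}(t)$. If $Z_i(t)\le z$, then Step 1 and (S9) give

$$\langle\widehat f_t(\widehat Z_i(t)),D_i\rangle\le\langle f_t(z),D_i\rangle+C\epsilon\le\langle\widehat f_t(w(z)),D_i\rangle+CH^2\epsilon.$$

Hence $\widehat Z_i(t)\le w(z)+CH^2\epsilon$. Likewise, $Z_i(t)\ge z$ implies $\widehat Z_i(t)\ge w(z)-CH^2\epsilon$. The fitted order statistic is thus within $CH^2\epsilon$ of $w(z)$, and

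$$\|\widehat\theta_\tau(t)-f_t(z)\|\le CH^2\epsilon.$$

Each functional component of this difference is uniformly within $C\epsilon$ of some $P\in\mathcal P_K$. The Legendre expansion gives $\|P\|_\infty\le(K+1)\|P\|_2$. The supremum error is therefore at most $CKH^2\epsilon=CK^{-(q-2A-5)}$. ∎

**Proof of Corollary 3.1.** For $\kappa'$ close to $\kappa$, the bound in Theorem 3.1 is $o(n^{-1/2})$. It remains to study the oracle. Let $F_n(z,t)$ and $F(z,t)$ be the empirical and true distribution functions of $Z_i(t)$, and put $\mathbb B_n=\sqrt n(F_n-F)$.

Fix $0<\gamma<\bar\nu$ and a square of side $\delta$ with corner $(z_0,t_0)$. The indicator $\mathbf 1\{Z(t)\le z\}$ varies over this square only if $|Z(t_0)-z_0|\le2\delta^{\gamma/2}$ or $\|Z\|_{C^\gamma}>\delta^{-\gamma/2}$. This has probability $O(\delta^{\gamma/2})$. The indicators indexed by $J\times[0,1]$ therefore have polynomial bracketing numbers, and form a Donsker class (van der Vaart and Wellner, 1996, Theorem 2.5.6).

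The sites split into a bounded number of groups, each consisting of independent copies of $Z$. Hence $\mathbb B_n$ is asymptotically equicontinuous and uniformly $O_p(1)$. When the covariances converge, finite-dimensional convergence follows from the central limit theorem for bounded variables with a dependency graph of bounded degree (Baldi and Rinott, 1989).

Write $\check z=Z_{(\lceil n\tau\rceil)}(t)$. We have $F_n(\check z-n^{-1},t)\le\tau\le F_n(\check z,t)$, and $p$ is bounded below on $J\times[0,1]$. This gives uniform consistency of $\check z$. Equicontinuity then gives, uniformly in $(\tau,t)$,

$$\sqrt n\{\check z-z_\tau(t)\}=-\frac{\mathbb B_n(z_\tau(t),t)}{p(z_\tau(t),t)}+o_p(1).$$

Expand $f_t$ and use $\partial_\tau\theta_\tau(t)=f_t'(z_\tau(t))/p(z_\tau(t),t)$. ∎

## S4 Proof of Proposition 4.1

Fix a site $i$. The number of its neighbors is bounded, so some $j\ne i$ has $W_{ij}\ge c$. Since $S(\omega)\asymp(1+|\omega|)^{-2\nu-1}$, the Cameron–Martin space of $G$ on $[0,1]$ is the Sobolev space of order $\nu+1/2$.

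**Assumption 2.** This space is dense in $C[0,1]$. The support of $(Z_l,X_l)_{l\le n}$ therefore contains the set $\mathcal U$ of all continuous inputs with $0<X_l<1$, and $\mathcal U$ has probability one. The solution of (1) is continuous in the inputs, so $\langle f_t'(z),D_l\rangle\ge\mu(z)$ throughout $\mathcal U$.

Given a small uniform perturbation of $(Y_l,X_l)_{l\le n}$, monotonicity lets us solve (1) pointwise for nearby continuous ranks. Hence $\mathcal U$ has an open image in the space of responses and predictors. The linear map from that space to $(Y_i(t),\widetilde Y_i,X_i)$ is onto, because $W_{ii}=0$ and $W_{ij}>0$. It is therefore open. The resulting open set has probability one and lies in the support. This property is preserved by choosing the site at random.

**Assumption 3(iv).** We give a quantitative form of the usual density argument for Gaussian functionals (Bouleau and Hirsch, 1991). Let $\mathcal S$ be the set of sites $l\ne i$ within distance $2M$ of $i$. Its size is bounded. We vary only the processes $G_l$, $l\in\mathcal S$, and $G_i^X$.

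Let $\Gamma$ map these processes to $D_i^\circ$, with all other inputs fixed. System (1) is linear in $Y$, is a uniform contraction, and has coefficients with bounded derivatives. Hence $\Gamma$ has uniformly bounded first and second derivatives in the supremum norm.

Fix $0<\gamma<\bar\nu$. Let $\Omega$ be the event that the varied processes have $C^\gamma$ norms at most $C\sqrt{\log K}$. By (S1), $\Pr(\Omega)\ge1-K^{-2}$. On $\Omega$, the curves $v_l(t)=\langle f_t'(Z_l(t)),D_l\rangle$, $l\in\mathcal S$, and $\Phi'(m_i^X+G_i^X)$ are at least $K^{-C}$.

We first construct a right inverse of $\Gamma'$. Let $\mathcal R_l$ and $\mathcal B_l$ be the integral operators with kernels $\rho(Z_l(t),t,u)$ and $\beta(Z_l(t),t,s)$. For a unit vector $(\psi,\chi)\in\mathcal P_K\times\mathcal P_K$, put

$$\dot Y_j=\psi/W_{ij},\qquad \dot Y_i=\mathcal R_i\psi+\mathcal B_i\chi,\qquad \dot Y_l=0\ \text{ otherwise},$$

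$$h_l=\frac{\dot Y_l-\mathcal R_l(W\dot Y)_l}{v_l}\quad(l\ne i),\qquad h^X=\frac{\chi}{\Phi'(m_i^X+G_i^X)}.$$

Then $h_l=0$ outside $\mathcal S$ and $(W\dot Y)_i=\psi$. Substitution into the linearization of (1) shows that $\Gamma'h=(\psi,\chi)$.

On $\Omega$ we have $\|h\|_{C^\gamma}\le K^C$. Jackson's inequality gives a vector $\bar h$ of polynomials of degree at most $K^C$ with $\|\Gamma'\bar h-(\psi,\chi)\|\le1/2$. By Markov's inequality for derivatives of polynomials, its Cameron–Martin norm is at most $K^C$.

Take a Cameron–Martin orthonormal basis $\varphi_1,\dots,\varphi_N$ of these polynomial vectors, with $N\le K^C$. The varied processes equal $\sum_l\eta_l\varphi_l$ plus an independent remainder, where $\eta$ is standard normal. Condition on that remainder and on all other inputs, which fixes $Z_i$. The map $T(\eta)=P_ED_i^\circ$ has bounded first and second derivatives. On $\Omega$, the preceding construction gives $\|T'(\eta)^\top e\|\ge K^{-C}$ for every unit $e\in E$. By the Cauchy–Binet formula, some $4\times4$ minor of $T'(\eta)$ has absolute value at least $K^{-C}$.

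For each of the at most $N^4$ minors, fix the other coordinates of $\eta$ and partition $\mathbb R^4$ into cubes of side $K^{-C'}$, with $C'$ large. Consider a cube containing a point where this minor is at least $K^{-C}$ in absolute value. On that cube, $T$ is injective and its absolute Jacobian is at least $K^{-C}/2$. The suprema of the normal density over all cubes sum to $O(K^{4C'})$.

Change variables on each such cube, and sum over cubes and minors. The conditional probability of $\Omega\cap\{T\in B\}$ is then at most $K^C\mathrm{Leb}(B)$ for every Borel set $B\subset E$. The event $\Omega$ does not depend on $E$. Integrating against the bounded density of $Z_i(t)$ completes the proof. ∎

## References

Anderes, E. and Chatterjee, S. (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* 37.

Baldi, P. and Rinott, Y. (1989). On normal approximations of distributions in terms of dependency graphs. *Ann. Probab.* 17.

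Bouleau, N. and Hirsch, F. (1991). *Dirichlet Forms and Analysis on Wiener Space*. De Gruyter.

Bu, R., Hadri, K. and Kristensen, D. (2021). Diffusion copulas: identification and estimation. *J. Econometrics* 221.

Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. *Probab. Theory Related Fields* 138.

Chan, G. and Wood, A. T. A. (2004). Estimation of fractal dimension for a class of non-Gaussian stationary processes and fields. *Ann. Statist.* 32.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73.

Fidan, E., Beyaztas, U. and Bandyopadhyay, S. (2026). Spatial function-on-function quantile regression. arXiv:2608.20919.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35.

Hoshino, T. (2024). Functional spatial autoregressive models. arXiv:2402.14763.

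Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33.

Johnson, N. L. (1949). Systems of frequency curves generated by methods of translation. *Biometrika* 36.

Kato, K. (2012). Estimation in functional linear quantile regression. *Ann. Statist.* 40.

Kim, T.-H. and Muller, C. (2004). Two-stage quantile regression when the first stage is based on quantile regression. *Econom. J.* 7.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. *J. Amer. Statist. Assoc.* 101.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* 30.

Li, M., Wang, K., Maity, A. and Staicu, A.-M. (2016). Inference in functional linear quantile regression. arXiv:1602.08793.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Rev. Econom. Stud.* 60.

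Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25.

Park, S. and Gupta, S. (2012). Handling endogenous regressors by joint estimation using copulas. *Marketing Sci.* 31.

Reich, B. J. (2012). Spatiotemporal quantile regression for detecting distributional changes in environmental processes. *J. R. Stat. Soc. C* 61.

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econom. Statist.* 85.

Singer, A. and Coifman, R. R. (2008). Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.* 25.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
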